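# Odd One Out: Instance-Optimal Randomized Designs for Lipschitz Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimenters often group similar units before randomizing treatment, because they expect similar units to respond similarly. Kallus formalized this expectation as a Lipschitz condition and defined the minimax design, which has the smallest worst-case error over all distributions on assignments. For Lipschitz outcomes, existing theory identifies the best single assignment and the optimal asymptotic rate in fixed dimension. It does not say which randomized design is best for the units at hand. We answer this question for the difference-in-means estimator, up to a universal constant, for every configuration of covariates in every metric space. Pairing units to minimize the sum of *squared* distances is minimax for squared error. The customary sum of distances can lose a factor of order $n$. More generally, matching with a log-cosh cost is minimax for each exponential moment, and it gives confidence intervals of optimal width at each confidence level. We extend these guarantees to rational treatment fractions, and the moment bounds to unit-specific probabilities, with constants depending only on the denominator. The main step converts a dual solution of a forest problem into a random Lipschitz function that is hard for every assignment.

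## 1 Introduction

Before a clinical trial or field experiment begins, the investigator typically knows each unit's covariates and can use them to decide how to randomize. The same choice arises in machine learning when we keep half of a dataset and want its average loss to match that of the whole. In both cases the covariates may be clustered, duplicated, or high-dimensional. Often all we are willing to assume is that outcomes change slowly with some distance.

We seek a design that (i) competes with every distribution on assignments and (ii) does so on each given set of units. We first explain why three existing lines of work do not provide one.

**Optimal Matching.** A standard method pairs units to minimize total distance and then flips a coin in each pair [11]. Kallus [13] showed that the resulting assignments minimize worst-case Lipschitz imbalance when the outcome function is chosen *after* the assignment. In an experiment the function is fixed first, so errors in different pairs can cancel. Kallus calls the solution of this second game the mixed-strategy optimal design, and he describes the first solution as only a heuristic for it [14]. He solves the second game for permutation-invariant classes and gives semidefinite approximations for ellipsoids. Neither case covers general Lipschitz classes.

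**Asymptotic Rates.** Cytrynbaum [8] shows that the minimax excess variance over $\beta$-Hölder outcomes in fixed dimension $d$ has order $n^{-2\beta/d}$, and that stable matching attains it for $\beta\le1$. A rate does not identify the best design for a particular sample. In Section 4, both stable matching and minimum-distance matching lose a factor of order $n$ on points of a circle.

**Bias-Aware Intervals.** Given the realized weights of a linear estimator, one can widen an interval by the worst-case Lipschitz bias [3]. This bias is a Wasserstein distance between the positive and negative weights [6]. Such intervals are valid conditionally on the assignment, but they take no credit for randomization.

**Our Contribution.** We determine the minimax value, up to a universal constant, on every finite metric space, and we attain it with one minimum-weight matching. To our knowledge, this is the first constant-factor solution of Kallus's mixed-strategy problem for Lipschitz outcomes. We prove the same for every exponential moment and for confidence intervals, and we show that the matching must depend on the criterion. Our lower bounds use functions that satisfy every Lipschitz constraint exactly, and they lose nothing in sample size or dimension.

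## 2 Problem Setup

**Data.** There are $n$ units with fixed covariates $x_1,\dots,x_n$ in a metric space. Repeats are allowed. Write $d_{ij}$ for the distance between $x_i$ and $x_j$. We treat a fraction $\pi=a/k\in(0,1)$, written in lowest terms, where $k$ divides $n$. Set $b=a(k-a)$. The leading case is $\pi=1/2$, where $k=2$ and $b=1$.

An *assignment* is a vector $T\in\{0,1\}^n$ with $\sum_iT_i=\pi n$. A *design* $\mathcal D$ is any distribution on assignments.

**Assumption 1.** We observe $Y_i=\mu_{T_i}(x_i)+\sigma\xi_i$, where $\mu_0$ and $\mu_1$ are $L$-Lipschitz. The $\xi_i$ are i.i.d. standard normal and independent of $T$. The constants $L>0$ and $\sigma\ge0$ are known.

**Estimand and Estimator.** We estimate $\tau=n^{-1}\sum_i(\mu_1(x_i)-\mu_0(x_i))$ by the difference $\hat\tau$ between the treated and control means. Put $W_i=kT_i-a$ and $f_i=((1-\pi)\mu_1(x_i)+\pi\mu_0(x_i))/L$. Then

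$$\hat\tau-\tau=\kappa\langle W,f\rangle+N,\qquad \kappa=\frac{Lk}{nb},\qquad N\sim\mathcal N(0,\nu^2),\quad \nu^2=\frac{\sigma^2}{n\pi(1-\pi)},\tag{1}$$

with $N$ independent of $W$. The vector $f$ lies in

$$\mathcal F=\{f\in\mathbb R^n:|f_i-f_j|\le d_{ij}\text{ for all }i,j\}.$$

Every $f\in\mathcal F$ can occur: extend it to a 1-Lipschitz function and take $\mu_0=\mu_1=Lf$. So the design matters only through the *imbalance* $\langle W,f\rangle$.

**Our Criteria.** For $t>0$, define

$$V_{\mathcal D}=\sup_{f\in\mathcal F}\mathbb E\langle W,f\rangle^2,\qquad \Lambda_{\mathcal D}(t)=\sup_{f\in\mathcal F}\log\mathbb E e^{t\langle W,f\rangle}.$$

Let $V^\star$ and $\Lambda^\star(t)$ be their infima over all designs. The worst-case mean squared error is $\nu^2+\kappa^2V_{\mathcal D}$, so minimizing $V_{\mathcal D}$ is the mixed-strategy problem. The criterion $\Lambda_{\mathcal D}$ controls tails. As $t\to\infty$, the ratio $\Lambda_{\mathcal D}(t)/t$ tends to the largest value, over the support of $\mathcal D$, of

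$$\|w\|=\sup_{f\in\mathcal F}\langle w,f\rangle.$$

For $k=2$, Kantorovich–Rubinstein duality shows that $\|w\|$ is the least total distance of a matching between treated and control units [6, 13].

## 3 Instance-Optimal Designs

We first describe the designs and the idea behind the lower bound. We then state the guarantees. Algorithms appear in Appendix B and proofs in Appendix C.

**Log-Cosh Matching.** Let $\psi(s)=\log\cosh s$.

**Definition 2 (Block design).** Given a partition $\mathcal P$ of the units into blocks of size $k$, treat a uniformly random set of $a$ units in each block, independently across blocks. We also write $\mathcal P$ for this design. Its costs are

$$C_t(\mathcal P)=\sum_{B\in\mathcal P}\psi(t\operatorname{diam}B),\qquad C_{\rm sq}(\mathcal P)=\sum_{B\in\mathcal P}(\operatorname{diam}B)^2.$$

The cost $C_t$ is quadratic for blocks much smaller than $1/t$, whose errors mostly cancel. It is linear for larger blocks, whose errors all line up in the relevant tail event.

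**A Lower Bound from Divisibility.** If $k$ does not divide $|S|$, then $w(S)=\sum_{i\in S}w_i$ is a nonzero integer under every assignment. No design can balance such a set. A primal–dual algorithm [10] assigns weights to a laminar family of these sets, meaning that any two are nested or disjoint. The total weight is comparable to the cost of a good partition.

It remains to turn the weights into an outcome function. One could give each set an independent Gaussian jump with variance equal to its weight. The result is Brownian motion on a tree, which satisfies the Lipschitz constraints only in mean square. Shrinking it until they all hold can cost a factor of $\log n$. Our main lemma avoids this loss. Let $h(s)=\min(|s|,s^2)$, and let $\omega(s)=\max(s,\sqrt s)$ be its inverse on $[0,\infty)$.

**Lemma 3.** *Let $\mathcal L$ be a laminar family of nonempty proper subsets of $[n]$, with weights $y_S>0$ summing to $A$. Let $\rho(i,j)$ be the total weight of the sets containing exactly one of $i,j$. There is an absolutely summable family of vectors $\phi_r\in\mathbb R^n$ such that*

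$$\sum_r|\phi_r(i)-\phi_r(j)|\le200\,\omega(\rho(i,j))\quad\text{for all }i,j,\tag{2}$$

*and, for every $w\in\mathbb R^n$ with $|w(S)|\ge1$ for all $S\in\mathcal L$,*

$$\sum_rh(\langle w,\phi_r\rangle)\ge A/2.\tag{3}$$

By (2), every signed sum of the $\phi_r$ is smooth. By (3), a randomly signed sum is hard for every assignment.

For $k=2$, let $\mathcal P_t$ and $\mathcal P_{\rm sq}$ be perfect matchings minimizing $C_t$ and $C_{\rm sq}$. For $k>2$, let them be the partitions constructed in Appendix B. All are computable in polynomial time.

**Theorem 4.** *There is a universal constant $c>0$ such that, for every configuration of covariates and every $t>0$,*

$$\frac{c}{k-1}\,C_t(\mathcal P_t)\le\Lambda^\star(t)\le\Lambda_{\mathcal P_t}(t)\le b^2C_t(\mathcal P_t),$$

$$\frac{c}{k-1}\,C_{\rm sq}(\mathcal P_{\rm sq})\le V^\star\le V_{\mathcal P_{\rm sq}}\le b^2C_{\rm sq}(\mathcal P_{\rm sq}).$$

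In particular, with equal arms the minimax mean squared error of $\hat\tau$ over all designs is

$$\frac{4\sigma^2}{n}+\Theta\Bigg(\frac{L^2}{n^2}\min_{\text{perfect matchings }\mathcal P}\ \sum_{\{i,j\}\in\mathcal P}d_{ij}^2\Bigg),$$

with universal implied constants. The design that attains this order does not need $L$ or $\sigma$.

**Confidence Intervals.** Fix an error probability $\delta$ and set $u=\log(4/\delta)$. If some partition has only blocks of diameter zero, its imbalance vanishes, so we set that case aside. Otherwise Algorithm 1 finds $t$ with

$$C_t(\mathcal P_t)\le u<C_{2t}(\mathcal P_{2t}).\tag{4}$$

We run the design $\mathcal P_t$ and report $\hat\tau\pm R_\delta$, where

$$R_\delta=\frac{2\kappa bu}{t}+\nu\sqrt{2u}.$$

**Theorem 5.** *Take Assumption 1 and $0<\delta\le1/15$.*

*(a) Under $\mathcal P_t$, the interval $\hat\tau\pm R_\delta$ covers $\tau$ with probability at least $1-\delta$.*

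*(b) Consider any design and any interval $\hat\tau\pm R(W)$ that has coverage at least $1-\delta$ for all $L$-Lipschitz $\mu_0,\mu_1$. Then, for a universal $c'>0$,*

$$\Pr\Big(R(W)\ge\frac{c'R_\delta}{b(k-1)}\Big)\ge\frac12.$$

The competitors in (b) include bias-aware intervals centered at $\hat\tau$, since their width depends on the data only through $W$.

**Unit-Specific Probabilities.** Now let unit $i$ have probability $\pi_i=a_i/k$, where $a_i\in\{1,\dots,k-1\}$ and $\sum_i\pi_i$ is an integer. Assignments select $\sum_i\pi_i$ units, $W_i=kT_i-a_i$, and the criteria are defined as before. The quantity $\langle W,f\rangle/k$ is the error of the Horvitz–Thompson estimator of the total $\sum_i\pi_if_i$.

Forests take the place of blocks. Call a spanning forest on the units *balanced* if the probabilities in each component sum to an integer. Let $G(t)$ and $G_{\rm sq}$ be the minima, over balanced forests, of $\sum\psi(td_{ij})$ and $\sum d_{ij}^2$, where the sums run over edges.

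**Theorem 6.** *For every configuration, every such vector of probabilities, and every $t>0$,*

$$c\,G(t)\le\Lambda^\star(t)\le24k^3G(t),\qquad c\,G_{\rm sq}\le V^\star\le24k^3G_{\rm sq}.$$

*Each upper bound is met by a polynomial-time design with $\Pr(T_i=1)=\pi_i$ for all $i$.*

## 4 An Example

We next show that the choice of matching cost matters. Take $k=2$, an integer $m\ge16$, and $1\le D\le m/2$. Place sites $0,1,\dots,m$ at unit spacing on a circle of circumference $m+D$, with arc-length distance. A gap of length $D$ then separates site $m$ from site $0$. Put one unit at each of these two end sites and two units at every other site, so that $n=2m$.

The *gap matching* pairs the duplicates and pairs the two ends. The *chain matching* has one pair across each unit edge, so it has $V\le m$.

**Proposition 7.** *(a) For $D=m/2$, both minimum-distance matching and stable matching return the gap matching, which has $V\ge(n/8)V^\star$.*

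*(b) For $D=m^{3/4}$, every design either has $\sqrt{V_{\mathcal D}}\ge\frac12m^{1/4}\sqrt{V^\star}$ or gives positive probability to an assignment $w$ with $\|w\|\ge\frac12m^{1/4}\min_{w'}\|w'\|$.*

By (b), no single design is near-optimal for both typical and worst-case imbalance.

## 5 Discussion

Independent randomization within small blocks is minimax for Lipschitz outcomes on every instance, up to a constant, provided that the blocks are chosen with the right cost.

Our results have three limitations. First, the proved constant is small, $c=4\times10^{-7}$, and we have not optimized it or the powers of $k$. The reported interval does not involve this constant. Second, as in [13, 14], we fix the estimator and assign treatment before seeing outcomes. We do not claim optimality against regression adjustment or against widths estimated from outcomes. Third, the dependence on $k$ leaves very small sampling fractions open.

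## A Extended Related Work

**Other Optimality Results.** Bai [4] shows that pairing on an index determined by the conditional mean outcomes is optimal among stratified designs. Kapelner, Krieger and Azriel [15] show that pairing is minimax when the outcome means are bounded and have a known order. Harshaw et al. [12] balance linear functions of the covariates using the Gram–Schmidt walk. Arbour, Dimmery and Rao [2] construct designs from spanning trees.

**Tools We Borrow.** Odd-set duality for matchings is due to Edmonds [9], and we use the forest version of Goemans and Williamson [10]. The three-step ordering of a tree is due to Sekanina [18], and it is used for relaxed triangle inequalities in [1]. The proof of Lemma 3 combines long-path decomposition [5] with Ciesielski's Hölder estimate for Schauder series [7]. Lemma 9 follows Montgomery-Smith's grouping argument [17]. The design in Theorem 6 modifies systematic sampling [16].

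## B Implementation Details

We work with general $a_i$. Call $S\subseteq[n]$ *active* if $k$ does not divide $\sum_{i\in S}a_i$. Every assignment has $|w(S)|\ge1$ on every active set. When all $a_i=a$ with $\gcd(a,k)=1$, a set is active exactly when $k$ does not divide its size.

The full set is inactive, and inactive sets are closed under complements and disjoint unions. So the indicator of activity is a proper function in the sense of [10], whose main theorem gives the following.

**Theorem 8 (Goemans and Williamson).** *Given nonnegative edge costs $c_{ij}$, which need not be metric, one can find in polynomial time a balanced forest and positive weights $y_S$ on a laminar family of active sets with the following properties. The sets separating $i$ from $j$ have total weight at most $c_{ij}$. The forest costs at most $2A$, where $A=\sum_Sy_S$.*

Every balanced forest has an edge leaving each active set, and hence costs at least $A$.

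**Costs.** We apply Theorem 8 with $c_{ij}=g(td_{ij})$ in two cases. Either $g=\psi$ and $t>0$ is arbitrary, or $g(s)=s^2$ and $t\max d_{ij}\le1$. In both cases $c_{ij}\le h(td_{ij})$.

Both choices of $g$ are convex, and $g(s)/s^2$ is nonincreasing for $s>0$. For $\psi$, the latter follows from $\psi(s)/s^2=\int_0^1s^{-1}\tanh(sx)\,dx$. Therefore, for $\lambda\ge1$ and nonnegative arguments,

$$g(\lambda s)\le\lambda^2g(s),\qquad g(s_1+\dots+s_l)\le l\sum_{i=1}^lg(s_i).\tag{5}$$

Since $\psi(1)>2/5$, the same two properties give $\psi\ge\frac25h$.

**From a Forest to an Ordering.** Walk each component depth-first. List vertices of even depth on the first visit and vertices of odd depth on the last visit.

Every step from odd to even depth lists one of its endpoints, and such steps alternate with the others. So consecutive listings are at most three steps apart. The walk uses each edge twice.

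Concatenate the lists and relabel the units $1,\dots,n$ in this order. Let $\mathcal J$ be the set of $j$ for which $j$ and $j+1$ lie in the same component. By the triangle inequality and (5),

$$\sum_{j\in\mathcal J}g(td_{j,j+1})\le3\cdot2\cdot2A=12A.\tag{6}$$

**From an Ordering to Blocks.** With equal probabilities, each component has size divisible by $k$. Cut its list into consecutive blocks of size $k$. By (5) and (6),

$$\sum_Bg(t\operatorname{diam}B)\le12(k-1)A.\tag{7}$$

For $k>2$, the two choices of $g$ define $\mathcal P_t$ and $\mathcal P_{\rm sq}$. For $k=2$, a minimum-weight matching [9] costs no more than this partition, so it also satisfies (7).

**Algorithm 1 (Design and interval).**

1. Set $u=\log(4/\delta)$ and $t=(u+1)/d_{\min}$, where $d_{\min}$ is the least positive distance.
2. While $C_t(\mathcal P_t)>u$, halve $t$.
3. Randomize according to $\mathcal P_t$ and report $\hat\tau\pm R_\delta$.

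The initial cost is at least $\psi(u+1)>u$. Every cost is at most $ntd_{\max}$, where $d_{\max}=\max d_{ij}$. So the loop ends after $O(\log(nd_{\max}/d_{\min}))$ rounds, and (4) then holds.

## C Proofs

### C.1 Proof of Lemma 3

**Step 1: A tree.** Form a rooted tree with root $[n]$ and one node for each $S\in\mathcal L$. Join $S$ to its smallest strict superset in $\mathcal L\cup\{[n]\}$ by a segment of length $y_S$. Place each unit at the smallest node containing it. The tree distance between units $i$ and $j$ is then $\rho(i,j)$.

Let $\Gamma_i$ be the path from the root to unit $i$. For $x$ in the interior of the segment above $S$, write $S_x=S$. Then $x\in\Gamma_i$ exactly when $i\in S_x$. Thus, if $\eta$ is a bounded measurable function on the tree and $\phi(i)=\int_{\Gamma_i}\eta$, then

$$\langle w,\phi\rangle=\int\eta(x)\,w(S_x)\,dx.\tag{8}$$

**Step 2: Keep half of the tree.** At each non-leaf node, choose an edge that starts a longest downward path. Continue every edge by the chosen edge at its lower endpoint. This partitions the edges into downward paths $Q$, each ending at a leaf. From any point of $Q$ other than its top, the remainder of $Q$ is a longest downward path.

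Let $I_Q$ be the lower half of $Q$ by length. The intervals $I_Q$ have total length $A/2$. We claim that every downward path $P$ satisfies

$$\sum_Q\omega(|P\cap I_Q|)\le(3+\sqrt2)\,\omega(|P|).\tag{9}$$

Let $Q_1,Q_2,\dots$ be the paths whose lower halves meet $P$ in positive length, ordered from the top. For $l\ge2$, all of $Q_l$ lies below a point of $I_{Q_{l-1}}$. Downward paths from that point have length at most $|Q_{l-1}|/2$, so $|Q_l|\le|Q_{l-1}|/2$.

Moreover, to pass from $I_{Q_1}$ to $I_{Q_2}$, the path $P$ must traverse the whole upper half of $Q_2$. Hence $|Q_2|/2\le|P|$. It follows that

$$|P\cap I_{Q_l}|\le|Q_l|/2\le2^{2-l}|P|\qquad(l\ge2).$$

Also $|P\cap I_{Q_1}|\le|P|$. Since $\omega(\theta s)\le\sqrt\theta\,\omega(s)$ for $\theta\le1$, and $1+\sum_{l\ge0}2^{-l/2}=3+\sqrt2$, we obtain (9).

**Step 3: The functions.** Cut each $I_Q$ into $\lceil|I_Q|\rceil$ equal pieces. Each piece has length at most $1$, and its length exceeds $1/2$ unless it is all of $I_Q$. On each piece $J$, take the orthonormal Haar basis of $L^2(J)$, including the constant function, and extend it by zero. Let $(\eta_r)$ list all these functions, and set $\phi_r(i)=\int_{\Gamma_i}\eta_r$.

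**Step 4: Smoothness.** Let $E$ be a subinterval of a piece $J$, and let $v=|E|$. We bound $\sum|\int_E\eta_r|$ over the basis of $J$.

The constant function contributes $v/\sqrt{|J|}\le\sqrt v$. The Haar functions with support length $\beta$ have disjoint supports and magnitude $\beta^{-1/2}$, so together they contribute at most $v/\sqrt\beta$. At most two of them have nonzero integral over $E$, and each such integral is at most $\sqrt\beta/2$ in magnitude. Summing over $\beta=|J|,|J|/2,\dots$ bounds the total by

$$\sqrt v+\sum_\beta\min\big(v/\sqrt\beta,\sqrt\beta\big)\le\Big(1+\frac{2}{1-2^{-1/2}}\Big)\sqrt v\le8\sqrt v.$$

Next let $E$ be a subinterval of $I_Q$ of length $v$. If $I_Q$ has several pieces, then $E$ covers at most two of them partially, and each fully covered piece satisfies $\sqrt{|J|}\le\sqrt2|J|$. Hence

$$\sum_{J\subseteq I_Q}\sqrt{|E\cap J|}\le\sqrt{2v}+\sqrt2\,v\le2\sqrt2\,\omega(v).$$

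This bound is immediate when $I_Q$ is a single piece. Combining it with (9), every downward path $P$ satisfies

$$\sum_r\Big|\int_P\eta_r\Big|\le8\cdot2\sqrt2\,(3+\sqrt2)\,\omega(|P|)\le100\,\omega(|P|).$$

Taking $P=\Gamma_i$ gives absolute summability. The difference $\phi_r(i)-\phi_r(j)$ is a difference of integrals over the two downward paths from the lowest common ancestor of $i$ and $j$. Each has length at most $\rho(i,j)$, which proves (2).

**Step 5: Imbalance.** Fix a piece $J$. By (8) and Parseval's identity, the sum of $\langle w,\phi_r\rangle^2$ over its basis equals $\int_Jw(S_x)^2\,dx\ge|J|$.

If all these inner products have magnitude at most $1$, their $h$-values sum to at least $|J|$. Otherwise one $h$-value exceeds $1\ge|J|$. Summing over the pieces proves (3). ∎

### C.2 Proof of Theorem 4

**Upper bounds.** Within a block $B$, the positive weights sum to $b$ and the negative weights sum to $-b$. So $\sum_{i\in B}W_if_i$ has magnitude at most $b\operatorname{diam}B$. These block sums are independent and have mean zero, which gives $V_{\mathcal P}\le b^2C_{\rm sq}(\mathcal P)$.

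By convexity, a mean-zero variable $X$ with $|X|\le z$ satisfies $\mathbb Ee^{tX}\le\cosh(tz)$. With (5), this gives $\Lambda_{\mathcal P}(t)\le\sum_B\psi(bt\operatorname{diam}B)\le b^2C_t(\mathcal P)$.

**Lower bounds.** Apply Lemma 3 to the weights from Theorem 8. With independent uniform signs $\varepsilon_r$, define

$$F=\frac1{200t}\sum_r\varepsilon_r\phi_r.\tag{10}$$

Since $\rho(i,j)\le h(td_{ij})$, we have $\omega(\rho(i,j))\le td_{ij}$. So (2) shows that $F\in\mathcal F$ for every choice of signs.

Every assignment $w$ satisfies (3). Using (5) and $\psi\ge\frac25h$, we get

$$\log\mathbb E_Fe^{t\langle w,F\rangle}=\sum_r\psi\Big(\frac{\langle w,\phi_r\rangle}{200}\Big)\ge\frac{A}{2\times10^5},\qquad\mathbb E_F\langle w,F\rangle^2\ge\frac{A}{8\times10^4\,t^2}.\tag{11}$$

For any design, draw $F$ independently of $W$. A supremum over $f$ is at least the average over $F$, so the two right sides in (11) are lower bounds for $\Lambda^\star(t)$ and $V^\star$.

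Now use (7), with $g=\psi$ for the first bound and $g(s)=s^2$ for the second. Both claims follow with $c=4\times10^{-7}$. ∎

### C.3 Proof of Theorem 5

**Lemma 9.** *Let $q\ge1$ be an integer, and let $(\alpha_r)$ be absolutely summable with $\sum_rh(\alpha_r)\ge3q$. If $Z$ is symmetric and independent of the uniform signs $\varepsilon_r$, then*

$$\Pr\Big(\Big|\sum_r\varepsilon_r\alpha_r+Z\Big|\ge q/4\Big)\ge e^{-2q}.$$

*Proof.* Make each coefficient of magnitude at least $1$ a group by itself. Go through the others in order, closing a group as soon as its sum of squares reaches $1$. That sum is then below $2$. The leftover coefficients have sum of squares at most $1$.

Each group has Euclidean norm at least $1$, and at least $1/\sqrt2$ times the sum of its $h$-values. The norms therefore add up to at least $(3q-1)/\sqrt2\ge q$. So we can select at most $q$ groups whose norms add up to at least $q$.

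The signed sum $X$ of a group with norm $s$ has $\mathbb EX^4\le3s^4$. The Paley–Zygmund inequality and symmetry give $\Pr(X\ge s/4)\ge(15/16)^2/6>e^{-2}$. Independently, the unselected terms plus $Z$ are nonnegative with probability at least $1/2$. Thus the upper tail has probability at least $e^{-2q}/2$, and by symmetry so does the lower tail. ∎

**Part (a).** The block bound in C.2 and (4) give $\log\mathbb E\exp(\pm t\langle W,f\rangle/b)\le u$. By Markov's inequality,

$$\Pr(|\langle W,f\rangle|>2bu/t)\le2e^{-u}=\delta/2.$$

Also $\Pr(|N|>\nu\sqrt{2u})\le\delta/2$. The claim follows from (1).

**Part (b).** Let $q=\lfloor\frac12\log\frac1{2\delta}\rfloor$. Since $\delta\le1/15$,

$$q\ge1,\qquad e^{-2q}\ge2\delta,\qquad2q\le u\le7q.$$

Construct $F$ as in (10), with $g=\psi$ and $2t$ in place of $t$. By (3), (4) and (7), every assignment $w$ satisfies

$$\sum_rh(\langle w,\phi_r\rangle)\ge\frac{u}{24(k-1)}.$$

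We have $h(\lambda s)\ge\lambda h(s)$ for $\lambda\ge1$. So Lemma 9 applies to $\alpha_r=36(k-1)\langle w,\phi_r\rangle$, with $Z$ a multiple of $N$. It gives

$$\Pr\big(|\kappa\langle w,F\rangle+N|\ge r_1\big)\ge e^{-2q},\qquad r_1=\frac{\kappa q}{57600(k-1)t}.$$

The same inequality holds with $r_2=\nu\sqrt q$ in place of $r_1$. Indeed, shifting a centered Gaussian cannot decrease its two-sided tail, and $\Pr(|N|\ge\nu\sqrt q)\ge e^{-q/2}/\sqrt{2\pi q}\ge e^{-2q}$, where $\pi$ here denotes the circle constant.

Let $r_0=\max(r_1,r_2)$. Averaging the coverage requirement over $F$ yields

$$\delta\ge e^{-2q}\Pr(R(W)<r_0)\ge2\delta\Pr(R(W)<r_0).$$

Thus $R(W)\ge r_0$ with probability at least $1/2$. Finally, $u\le7q$ gives

$$R_\delta\le14\kappa bq/t+\nu\sqrt{14q}\le10^6\,b(k-1)\,r_0.$$

So we may take $c'=10^{-6}$. ∎

### C.4 Proof of Theorem 6

The argument for (11) applies to general $a_i$. The cheapest balanced forest costs between $A$ and $2A$, so the lower bounds follow.

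For the upper bounds, use the ordering from Appendix B. Draw $\theta_0,\theta_k,\theta_{2k},\dots$ independently and uniformly on the circle $\mathbb R/2\mathbb Z$. Define the intermediate $\theta_j$ by moving at constant speed along the shorter arc between successive draws. By rotation invariance, each $\theta_j$ is uniform.

Let $U_j$ be the distance from $\theta_j$ to $0$. Then $U_j$ is uniform on $(0,1)$, and $|U_j-U_{j-1}|\le1/k$. The $U_j$ within one residue class modulo $2k$ are independent. Set

$$\Pi_j=\sum_{i\le j}\pi_i,\qquad K_j=\lfloor\Pi_j+U_j\rfloor,\qquad T_j=K_j-K_{j-1}.$$

The increments of $\Pi_j+U_j$ lie in $[0,1]$, so $T_j\in\{0,1\}$. Since $\mathbb EK_j=\Pi_j$, the marginals are correct. Almost surely $K_j=\Pi_j$ whenever $\Pi_j$ is an integer, which includes $j=0$ and the end of every component. Summation by parts therefore gives

$$\langle W,f\rangle=k\sum_{j\in\mathcal J}(K_j-\Pi_j)(f_j-f_{j+1}).$$

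The $j$th summand has mean zero, has magnitude at most $d_{j,j+1}$, and depends only on $U_j$. Apply Hölder's inequality across the $2k$ residue classes, and then (5) and (6) with $g=\psi$:

$$\log\mathbb Ee^{t\langle W,f\rangle}\le\frac1{2k}\sum_{j\in\mathcal J}\psi(2k^2td_{j,j+1})\le24k^3A\le24k^3G(t).$$

With $g(s)=s^2$, the Cauchy–Schwarz inequality across the classes gives

$$\mathbb E\langle W,f\rangle^2\le2k^3\sum_{j\in\mathcal J}d_{j,j+1}^2\le24k^3A/t^2\le24k^3G_{\rm sq}.\qquad∎$$

### C.5 Proof of Proposition 7

Take a matching between treated and control units, and route each pair along a shortest arc from treated to control. Orient the circle. Let $z_1,\dots,z_m$ be the net flows on the unit edges, and let $z_0$ be the net flow on the gap.

The total weight is even at interior sites and odd at the end sites. So $z_1,\dots,z_m$ share one parity, and $z_0$ has the other.

**Part (a).** Any matching can be labeled with one treated unit per pair. By the parity statement, it either has total length at least $m>D$ or has a pair crossing the gap. In the second case its length is at least $D$, with equality only for the gap matching. So the gap matching is the unique minimizer. It is also the only stable matching, because duplicates strictly prefer each other.

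Taking $f$ to be the distance to site $0$ shows that the gap matching has $V\ge D^2=m^2/4$. Since $V^\star\le m$, the claim follows.

**Part (b).** We have $\min_{w'}\|w'\|\le D$ and $m/2=\frac12m^{1/4}D$. So we may assume that $\|w\|<m/2$ throughout the support of the design.

For such $w$, route an optimal matching. Then $\sum_{j\ge1}|z_j|<m/2$, so some $z_j$ with $j\ge1$ is zero, and $z_0$ is odd. The function equal to $jD/m$ at site $j$ is 1-Lipschitz, and

$$|\langle w,f\rangle|=\Big|Dz_0-\frac Dm\sum_{j\ge1}z_j\Big|\ge\frac D2.$$

Hence $\sqrt{V_{\mathcal D}}\ge\frac12m^{3/4}\ge\frac12m^{1/4}\sqrt{V^\star}$. ∎
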